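# Information Radius and the Number of Outputs of a Channel

Claude

*Autonomous unpublished manuscript*

**Summary.** A family $W$ of $n$ probability measures can be read as $n$ populations to be told apart, or as a channel with $n$ inputs. We ask how small a sample space is enough to imitate it. Suppose that $W$ is finite, with nonzero transition probabilities at least $\delta$, and let $W^\varepsilon$ be $W$ followed by erasure with probability $\varepsilon$. We show that there is a channel $V$ with

$$O\big(n^2\varepsilon^{-2}\log(1/\varepsilon)\log(n/\varepsilon\delta)\big)$$

outputs such that $P(W)\le P(V)\le P(W^\varepsilon)$ *for every code of every block length*. Here $P$ is the error probability under optimal decoding, and codes have deterministic encoders and no feedback. For arbitrary $W$ the same holds with $N\delta$ added on the right, where $N$ is the block length.

For finite $W$ as above, the same number of outputs suffices to reproduce Sibson's information radius within a factor $1\pm\varepsilon$, for all weights and all orders $\alpha\ge\frac12$ at once. For both statements about finite channels the bound is best possible apart from the factor $\log(1/\varepsilon)$, provided that $n^{-1/2}\le\varepsilon\le1/160$ and $\delta\le n^{-5}$. Quantisation, the usual method of reducing an output alphabet, can require a number of outputs exponential in $n$.

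## 1. Error Probability

Sibson [15] introduced information radius to measure how far apart $n$ populations are. For a channel, the same quantities give the mutual information and Gallager's function [3], from which bounds on the error probability of codes are built. In either reading the sample space may be enormous, and one would like to know how much of it is needed.

The established way to make it smaller is to pass to a degraded or an upgraded channel, as in Tal and Vardy [17]. For fixed $n$, the worst-case change in mutual information with $m$ outputs is then of order $m^{-2/(n-1)}$; see [5, 9, 16]. Accuracy $\varepsilon$ thus costs about $\varepsilon^{-(n-1)/2}$ outputs. We shall drop the requirement that one channel be obtained by processing the output of the other, and ask instead that every code perform alike on both.

Logarithms are natural, $n\ge2$, and $c,C$ denote positive absolute constants.

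**Definition 1.1.** A *channel* $W$ is a family $\mu_1,\dots,\mu_n$ of probability measures on a measurable space $Y$ of *outputs*. We write $p_i=d\mu_i/d\lambda$ for a dominating measure $\lambda$, which is counting measure if $Y$ is finite. The channel is *$\delta$-bounded* if $Y$ is finite and each nonzero $p_i(y)$ is at least $\delta$. The channel $W^\varepsilon$ replaces the output of $W$ by a new symbol with probability $\varepsilon$, independently of everything else.

**Definition 1.2.** A *code of length* $N$ is a finite set of messages $k$, with arbitrary prior probabilities $\pi(k)$ and codewords $x(k)\in\{1,\dots,n\}^N$. Its error probability on $W$ under optimal decoding is

$$P(W)=1-\int_{Y^N}\max_k\ \pi(k)\prod_{t=1}^N p_{x_t(k)}(y_t)\,d\lambda^N .$$

**Definition 1.3.** For $u\in[0,\infty)^n$, the *advantage* and the *Bayes error* of $W$ are

$$A_W(u)=\int\max_i u_ip_i\,d\lambda-\max_iu_i,\qquad B_W(u)=\sum_iu_i-\int\max_iu_ip_i\,d\lambda .$$

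Both are nonnegative and homogeneous in $u$. Processing the output cannot increase the advantage, and $A_{W^\varepsilon}=(1-\varepsilon)A_W$.

The comparison of channels through their codes goes back to Shannon [14] and to Körner and Marton [6]. The form needed here has a simple one-letter criterion.

**Lemma 1.4.** *Let $\delta\ge0$. If $A_V(u)\ge A_W(u)-\delta\max_iu_i$ for all $u$, then $P(V)\le P(W)+N\delta$ for every code of length $N$. Conversely, if $P(V)\le P(W)$ for every code of length $1$, then $A_V\ge A_W$.*

*Proof.* The converse follows from the definitions. For the first statement, replace $W$ by $V$ one position at a time. At position $t$, fix the outputs at the other positions. Multiply each $\pi(k)$ by the likelihood of those outputs under $x(k)$. Let $u_i$ be the largest such product among messages with $x_t(k)=i$, or $0$ if there are none.

The integral over $y_t$ in Definition 1.2 is then $\max_i u_i+A(u)$, where $A$ is the advantage of the channel used at position $t$. The replacement lowers it by at most $\delta\max_i u_i$. The integral of $\max_i u_i$ over the other positions is at most $\sum\pi(k)=1$. ⌟

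## 2. Information Radius

For weights $w_i\ge0$ with sum $1$, put

$$\Phi_\alpha(W;w)=\int\Big(\sum_iw_ip_i^\alpha\Big)^{1/\alpha}d\lambda .$$

By Corollary 2.3 of [15], the information radius of order $\alpha\ne1,\infty$ is

$$K_\alpha(W;w)=\frac{\alpha}{\alpha-1}\log\Phi_\alpha(W;w).$$

For finite channels the limits at $\alpha=1$ and $\alpha=\infty$ are the mutual information $K_1$ and the radius $K_\infty=\log\int\max_{w_i>0}p_i\,d\lambda$.

Sibson related $K_\infty$ to the variation distance, and thereby to the error of a test. The next theorem does the same for orders above $\frac12$. For $\alpha>1$ it is the familiar max-stability of the Fréchet law. It persists below $1$ because the *second* largest of several Fréchet variables is still integrable there.

**Theorem 2.1.** *Let $\frac12<\alpha<\infty$, $\alpha\neq1$. Put $u_i=(w_i/E_i)^{1/\alpha}$, where the $E_i$ are independent standard exponential variables. Then*

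$$\mathbb E\,B_W(u)=\Gamma(1-1/\alpha)\Big(\sum_iw_i^{1/\alpha}-\Phi_\alpha(W;w)\Big),\tag{1}$$

$$\mathbb E\,A_W(u)=\Gamma(1-1/\alpha)\big(\Phi_\alpha(W;w)-1\big).\tag{2}$$

*Proof.* Fix $y$, and put $q=1/\alpha$ and $b_i=w_ip_i(y)^\alpha$. Let $n_t$ be the number of $i$ with $u_ip_i(y)>t$. Then

$$\sum_i u_ip_i-\max_i u_ip_i=\int_0^\infty\big(n_t-\mathbf 1\{n_t>0\}\big)\,dt .$$

After the substitution $s=t^{-\alpha}$, the expectation of this is

$$\int_0^\infty\Big[\sum_i(1-e^{-b_is})-\big(1-e^{-s\sum b_i}\big)\Big]\,q\,s^{-q-1}\,ds .$$

For $0<q<1$ we have $\int_0^\infty(1-e^{-bs})\,q s^{-q-1}ds=\Gamma(1-q)b^q$. For $1<q<2$ the same formula holds with $1-e^{-bs}-bs$ in place of $1-e^{-bs}$, and the added linear terms cancel in the bracket. In both cases the expectation is $\Gamma(1-q)\big(\sum b_i^q-(\sum b_i)^q\big)$.

Integration over $y$ gives (1). Subtracting (1) from the same identity for a channel whose $\mu_i$ all coincide gives (2). ⌟

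**Corollary 2.2.** *Let $V,W$ be finite, with $P(W)\le P(V)$ for every code. Then $K_\alpha(W;w)\ge K_\alpha(V;w)$ for all $w$ and all $\alpha\in[\frac12,\infty]$. This implication fails for every $\alpha<\frac12$.*

*Proof.* By Lemma 1.4, $A_W\ge A_V$. For $\alpha>\frac12$, $\alpha\ne1$, the number $\Gamma(1-1/\alpha)$ has the sign of $\alpha-1$, so (2) gives the inequality. The orders $\frac12,1,\infty$ follow by continuity.

For the last statement take $n=3$. Let $W$ reveal its input with probability $\frac12$ and erase it otherwise. Let $V$ send $i$ to a uniformly chosen two-element set containing $i$. If $u_1\ge u_2\ge u_3$, then $B_W(u)=\frac12(u_2+u_3)$ and $B_V(u)=\frac12u_2+u_3$. Hence $P(W)\le P(V)$ for every code. With equal weights and $q=1/\alpha$,

$$\Phi_\alpha(W)-\Phi_\alpha(V)=\tfrac12\big(\tfrac23\big)^q\Big[\big(\tfrac32\big)^q+3\cdot2^{-q}-3\Big].$$

The bracket is strictly convex in $q$ and vanishes at $1$ and $2$. It is therefore positive for $q>2$, and then $K_\alpha(W)<K_\alpha(V)$. ⌟

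The corollary shows that quantisation cannot give a small channel which serves for all codes.

**Lemma 2.3.** *Let $\mu_i$ be uniform on $\{y\in\{0,1\}^n:y_i=1\}$. Suppose that $V$ has $m$ outputs and is obtained by processing the output of this channel $W$, possibly at random. If $P(V)\le P(W^{1/2})$ for every code, then $m\ge(4/3)^{n/4}$.*

*Proof.* Take equal weights. By Jensen's inequality, $K_1(W)\ge\log\frac{2n}{n+1}\ge\log\frac43$. Corollary 2.2 gives $K_1(V)\ge K_1(W^{1/2})\ge\frac12\log\frac43$.

Apply the same processing to a uniform element $y$ of $\{0,1\}^n$, and call the result $z$. The relative entropy of the $i$th measure of $V$ with respect to the law of $z$ is at most $2I(y_i;z)$. Since $K_1$ is the least mean relative entropy with respect to a common measure, and the $y_i$ are independent,

$$K_1(V)\le\frac2n\sum_iI(y_i;z)\le\frac2n\,I(y;z)\le\frac2n\log m .\qquad ⌟$$

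For this same $W$, Theorem 4.1 will give a channel with $O(n^3)$ outputs.

## 3. Thinning

We shall keep a few outputs and rescale them. This section provides the means of choosing them.

Write $\gamma$ for standard Gaussian measure, and $\gamma_H$ for the standard Gaussian measure of a subspace $H$. We use the following published results, in which $K,K'$ are closed convex sets symmetric about the origin.

**(i)** Marginals of log-concave functions are log-concave (Prékopa [10]). In particular, $\gamma_H(K\cap H)\ge\gamma(K)$.

**(ii)** If $\Lambda$ is diagonal with entries at least $1$, then $\gamma(\Lambda K)\ge\gamma(K)$ (Anderson [1]).

**(iii)** $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ (Royen [13]).

**(iv)** There is $c_0>0$ with the following property (Rothvoss [12, Theorem 8]). Let $d\ge1/c_0$, let $H\subset\mathbb R^d$ have codimension at most $c_0d$, and let $K\subset H$ be compact with $\gamma_H(K)\ge e^{-c_0d}$. Then $K\cap[-1,1]^d$ contains a point with at least $c_0d$ coordinates equal to $\pm1$.

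The plan of finding a large one-sided convex set and then symmetrising it about its barycentre is borrowed from Reis and Rothvoss [11]. The argument for the symmetrisation is due to Milman and Pajor [7].

**Lemma 3.1.** *Let $L$ be compact and convex with $\gamma(L)>0$, and let $b$ be the mean of $\gamma$ conditioned on $L$. Then*

$$\|b\|^2\le2\log\frac1{\gamma(L)},\qquad\gamma\{x:\ b+x/\sqrt2\in L,\ \ b-x/\sqrt2\in L\}\ge\gamma(L)^2 .$$

*Proof.* Jensen's inequality gives $\gamma(L)e^{\|b\|^2}\le\int e^{\langle b,x\rangle}d\gamma=e^{\|b\|^2/2}$, which is the first assertion.

Let $\psi(a)$ be the Gaussian measure of the set of $x$ for which both of $(a\pm x)/\sqrt2$ lie in $L$. By (i), $\psi$ is log-concave. By rotation invariance, $\int\psi\,d\gamma=\gamma(L)^2$, and the probability measure $\gamma(L)^{-2}\psi\,d\gamma$ has mean $\sqrt2\,b$. Two further uses of Jensen's inequality give

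$$\log\psi(\sqrt2\,b)\ \ge\ \gamma(L)^{-2}\int\psi\log\psi\,d\gamma\ \ge\ \log\gamma(L)^2 .\qquad ⌟$$

For a function $x$ on a finite set $Y$ and $U\subset Y$, write $x(U)=\sum_{y\in U}x_y$.

**Lemma 3.2.** *There is an absolute constant $c>0$ such that the following holds. Let $|Y|=m$, and let $p(y)\in\mathbb R^n$ for $y\in Y$. Let $\mathscr U$ be a family of subsets of $Y$ which contains $\emptyset$ and is closed under unions. Suppose that*

$$0<\eta\le c,\qquad n+\log|\mathscr U|\le\eta^2m/200 .$$

*Then there is $x\in[-1,1]^Y$, with at least $cm$ coordinates equal to $-1$, such that*

$$\sum_yx_y\,p(y)=0,\qquad|x(U)|\le9\eta|U|\quad(U\in\mathscr U).$$

*Proof.* Put $R=\eta^{-1/2}$ and $T=\lceil\eta^{-3/2}\rceil$.

*One round.* Let $S\subset Y$ be nonempty, and put $\mathscr U_S=\{U\cap S:U\in\mathscr U\}$. For $F\in\mathscr U_S$, let $L_F$ be the set of $g\in[-R,R]^S$ for which $F$ maximises $g(U)-\eta|U|$ over $\mathscr U_S$. These sets are convex and cover the cube. For small $\eta$ the cube has Gaussian measure at least $(1-e^{-R^2/2})^m\ge e^{-\eta^2m/200}$. We may therefore choose $F$ with

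$$\gamma(L_F)\ge e^{-\eta^2m/100}.$$

Comparison of $F$ with $\emptyset$ shows that $g(F)\ge\eta|F|$ on $L_F$. Hence $\gamma(L_F)\le e^{-\eta^2|F|/2}$. Let $b$ and $K$ be the mean and the symmetric convex set which Lemma 3.1 associates with $L_F$. Then

$$|F|\le\frac m{50},\qquad|b_y|\le R,\qquad\|b\|^2\le\frac{\eta^2m}{50},\qquad\gamma(K)\ge e^{-\eta^2m/50}.$$

Comparison of $F$ with $F\cup U$ shows that $g(U\setminus F)\le\eta|U\setminus F|$ on $L_F$. Applying this to $g=b\pm x/\sqrt2$, we obtain

$$|x(U\setminus F)|\le\sqrt2\sum_{y\in U}(\eta+|b_y|)\qquad(x\in K,\ U\in\mathscr U_S).\tag{3}$$

*Averaging over rounds.* We must remove both the exceptional set $F$ and the large coordinates of $b$ from (3). Carry out $T$ rounds, on sets $S_1=Y\supset S_2\supset\cdots$. Round $t$ yields $F_t,b^t,K_t$; extend $b^t$ by zero outside $S_t$, and put

$$S_{t+1}=\Big\{y\in S_t:\ \sum_{\tau\le t}|b^\tau_y|\le\eta T\Big\}.$$

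Every $y$ then satisfies $\sum_t|b_y^t|\le\eta T+R\le2\eta T$. By the Cauchy–Schwarz inequality, a point outside $S_{T+1}$ has $\sum_t(b^t_y)^2\ge\eta^2T$. There are thus at most $m/50$ such points.

Let $\rho_y$ be the proportion of rounds in which $y\notin F_t$. At most $m/25$ points have $\rho_y<\frac12$. The set $Y'=\{y\in S_{T+1}:\rho_y\ge\frac12\}$ therefore has at least $m/2$ points.

Let $K^*$ be the intersection of the sections $K_t\cap\mathbb R^{Y'}$. By (i) and (iii), its Gaussian measure in $\mathbb R^{Y'}$ is at least

$$e^{-T\eta^2m/50}\ge e^{-\sqrt\eta\,m/25}.$$

For $x\in K^*$ and $U\in\mathscr U$, the average of (3) over the rounds gives

$$\Big|\sum_{y\in U}\rho_yx_y\Big|\le3\sqrt2\,\eta|U| .$$

Let $\Lambda$ be the diagonal map of $\mathbb R^{Y'}$ with entries $2\rho_y\ge1$. Every $x\in\Lambda K^*$ satisfies $|x(U)|\le9\eta|U|$ for all $U\in\mathscr U$.

*Choice of $x$.* Let $H=\{x\in\mathbb R^{Y'}:\sum x_yp(y)=0\}$, which has codimension at most $n$. By (i) and (ii), $\gamma_H(\Lambda K^*\cap H)\ge e^{-\sqrt\eta\,m/25}$. For small $\eta$ the hypotheses of (iv) hold, since $m\ge200n/\eta^2$. Either the point given by (iv) or its negative has the required properties. ⌟

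A *chain* is a family of sets which contains $\emptyset$ and is totally ordered by inclusion. For $\varepsilon,\delta\in(0,\frac12]$ put

$$M(n,\varepsilon,\delta)=n^2\,\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac n{\varepsilon\delta}.$$

**Theorem 3.3.** *Let $Y$ be finite and let $p(y)\in\mathbb R^n$ for $y\in Y$. For each of at most $2n$ indices $j$, let there be given a function $f_j\ge0$ on $Y$ with $f_j(Y)\le n$, and $n$ chains of subsets of $Y$. Let $\mathscr U_j$ consist of the unions of members of these $n$ chains. Then there is a function $s\ge0$ on $Y$, nonzero at no more than $CM(n,\varepsilon,\delta)$ points, such that $\sum s(y)p(y)=\sum p(y)$ and*

$$|(sf_j)(U)-f_j(U)|\le\varepsilon\,(f_j(U)+\delta)\qquad\text{for all }j\text{ and all }U\in\mathscr U_j .$$

*Proof.* Put $m_0=CM(n,\varepsilon,\delta)$. We may assume that $f_j$ vanishes outside the largest member of $\mathscr U_j$. We discard points in stages. At a given stage let $m>m_0$ points remain, and let $f_j$ and $p$ denote the current, rescaled values. The estimate below shows inductively that $f_j\le3n$ throughout.

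Expand $f_j$ in binary, as $f_j=\sum_\beta2^\beta\mathbf 1_{Y_{j\beta}}$. The digits with $2^\beta<\delta/m^2$ contribute at most $2\delta/m$ to any $f_j(U)$. For each of the other digits, intersect the $n$ chains of index $j$ with $Y_{j\beta}$. Over all $j$ and $\beta$ this produces at most

$$D=D(m)=8n^2\log(nm/\delta)$$

chains, and $D\le m$ if $C$ is large. Let $\mathscr U$ be the family of all unions of their members.

To count $\mathscr U$, take the chains in a fixed order and record how many new points each contributes to the union. These numbers determine the union, and their sum is at most $m$. Hence $|\mathscr U|\le(2em/D)^D$. We apply Lemma 3.2 with

$$\eta=\eta(m)=20\Big(\frac Dm\log\frac{2em}D\Big)^{1/2},$$

and multiply $p(y)$ and every $f_j(y)$ by $1+x_y$. This preserves $\sum p(y)$ and removes at least $cm$ points. For $U\in\mathscr U_j$, the change in $f_j(U)$ is at most

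$$\sum_{2^\beta\ge\delta/m^2}2^\beta\,|x(U\cap Y_{j\beta})|+\frac{2\delta}m\ \le\ 9\eta\,(f_j(U)+\delta).$$

It remains to add up the errors. For $\vartheta\ge1$ we have $D(m_0)\le D(\vartheta m_0)\le(1+\log\vartheta)D(m_0)$, and so

$$\eta(\vartheta m_0)\le\eta(m_0)\,(1+\log\vartheta)\,\vartheta^{-1/2}.$$

Since $m$ decreases geometrically, the sum of the values of $\eta$ over all stages is at most an absolute constant times $\eta(m_0)$. Also $\eta(m_0)/\varepsilon\to0$ as $C\to\infty$, uniformly in $n,\varepsilon,\delta$. For large $C$, therefore, every $\eta$ is small enough for Lemma 3.2, and each $f_j(U)+\delta$ changes in all by a factor between $1-\varepsilon$ and $1+\varepsilon$. Take $s$ to be the product of the factors $1+x$. ⌟

## 4. Reduced Channels

We come now to the main result.

**Theorem 4.1.** *Let $W$ be a channel with $n$ inputs, and let $\varepsilon,\delta\in(0,\frac12]$.*

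(a) *If $W$ is $\delta$-bounded, there is a channel $V$ with at most $CM(n,\varepsilon,\delta)$ outputs such that, for every code of every length,*

$$P(W)\le P(V)\le P(W^\varepsilon).$$

(b) *If $W$ is arbitrary, there is a channel $V$ with at most $CM(n,\varepsilon,\delta)$ outputs such that, for every $N$ and every code of length $N$,*

$$P(W)\le P(V)\le P(W^\varepsilon)+N\delta .$$

*Proof.* (a) Put $p_*=\max_ip_i$ and $\varepsilon'=\varepsilon/8$. With each input $j$ associate two functions, each carrying $n$ chains indexed by $i$:

- the function $p_j$, with the chains $\{p_j>0,\ p_i>tp_j\}$, $t\ge0$;
- the function $p_*$, with the chains $\{p_j=0,\ p_i>tp_*\}$, $t\ge0$.

Apply Theorem 3.3 with $\varepsilon'$, $\delta$ and $p=(p_1,\dots,p_n)$. Since $\sum sp=\sum p$, the functions $sp_i$ define a channel $V_0$. Every nonempty union concerned has weight at least $\delta$, so its weight is preserved within a factor $1\pm2\varepsilon'$.

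Suppose that $\max_iu_i=u_j=1$. Then $A_W(u)=\sum_y(\max_iu_ip_i-p_j)$, and hence

$$A_W(u)=\int_1^\infty p_j\big(\{p_j>0,\ \max_iu_ip_i>tp_j\}\big)\,dt+\int_0^\infty p_*\big(\{p_j=0,\ \max_iu_ip_i>tp_*\}\big)\,dt.\tag{4}$$

The sets in (4) are among the unions just considered. The same sets, with weights $sp_j$ and $sp_*$, give $A_{V_0}(u)$. Therefore

$$(1-2\varepsilon')A_W\le A_{V_0}\le(1+2\varepsilon')A_W.\tag{5}$$

The channel $V=V_0^{2\varepsilon'}$ satisfies $(1-\varepsilon)A_W\le A_V\le A_W$, and Lemma 1.4 gives (a).

(b) Normalise $u$ so that $\max_i u_i=1$. We first replace $W$ by a finite channel with bounded likelihood ratios.

Take $\lambda=\sum\mu_i$ and $\zeta=\delta/(4n)$. Partition $Y$ into finitely many cells on each of which every $p_i$ varies by at most $\zeta$, and merge each cell into one output. Then, with probability $\zeta$, replace the output by an independent one drawn from the average of the $n$ output distributions. Each operation lowers the advantage by at most $n\zeta$. Delete any null outputs, call the result $W_1$, and now write $Y$ and $p_i$ for its outputs and probabilities. We have

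$$A_W-\delta/2\le A_{W_1}\le A_W,\qquad0<p_i\le(n/\zeta)\,p_j\quad\text{for all }i,j .$$

Put $\delta'=\delta\zeta/(2n^4)$. Let $E$ be the union, over all $i,j,t$, of those sets $\{p_i>tp_j\}$ whose $p_j$-weight is less than $\delta'$. For fixed $i,j$ these sets are nested, so

$$\sum_kp_k(E)\le n^3(n/\zeta)\,\delta'=\delta/2 .$$

Apply Theorem 3.3 on $Y\setminus E$, with $\varepsilon'$, $\delta'$, the functions $p_j$ and their chains. Merge $E$ into a single output. This defines a channel $V_0$.

If a union $U$ belonging to $j$ is not contained in $E$, then $p_j(U)\ge\delta'$. Thus in every case the weight of $U\setminus E$ changes by at most $2\varepsilon'p_j(U)$. By (4), the contribution of $Y\setminus E$ to the advantage changes by at most $2\varepsilon'A_{W_1}(u)$. The contribution of $E$ lies in $[0,\delta/2]$; merging leaves it nonnegative and does not increase it. Hence

$$(1-2\varepsilon')A_{W_1}-\delta/2\le A_{V_0}\le(1+2\varepsilon')A_{W_1}.$$

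The channel $V=V_0^{2\varepsilon'}$ satisfies $(1-\varepsilon)A_W-\delta\le A_V\le A_W$, and Lemma 1.4 gives (b). ⌟

The channel $V$ does not depend on the code. The inequalities therefore pass to averages over any ensemble of codes, and to the best code of a given length and size. In case (a) there is no additive error, so they also compare exponentially small probabilities. In particular, the reliability function of $V$ lies between those of $W^\varepsilon$ and $W$ at every rate.

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,\frac12]$, and let $W$ be a $\delta$-bounded channel with $n$ inputs. There is a channel $V$ with at most $CM(n,\varepsilon,\delta)$ outputs such that*

$$(1-\varepsilon)K_\alpha(W;w)\le K_\alpha(V;w)\le(1+\varepsilon)K_\alpha(W;w)$$

*for all weights $w$ and all $\alpha\in[\frac12,\infty]$.*

*Proof.* Take for $V$ the channel $V_0$ in the proof of Theorem 4.1(a), and put $\theta=2\varepsilon'=\varepsilon/4$. By (5), the advantage is preserved within a factor $1\pm\theta$.

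The same is true of the Bayes error. Indeed, the rule which chooses the least $i$ maximising $u_ip_i(y)$ is optimal for both channels. For $u_j>0$, the part $U_j$ of $\{p_j>0\}$ on which this rule rejects $j$ is a union of members of the chains belonging to $p_j$. We have $B_W(u)=\sum u_j\,p_j(U_j)$ and $B_V(u)=\sum u_j\,(sp_j)(U_j)$.

Write $\Phi,\Phi'$ for the values of $\Phi_\alpha$ for $W,V$. By (2), $|\Phi'-\Phi|\le\theta|\Phi-1|$. For $\alpha>1$, concavity of the logarithm gives $|\log\Phi'-\log\Phi|\le\theta\log\Phi$.

For $\frac12<\alpha<1$, identity (1) gives in addition $|\Phi'-\Phi|\le\theta\Phi$. Hence

$$|\log\Phi'-\log\Phi|\le2\theta\min\Big(1,\frac{1-\Phi}\Phi\Big)\le4\theta(1-\Phi)\le\varepsilon\,|\log\Phi| .$$

The orders $\frac12,1,\infty$ follow by continuity. ⌟

Weights may vanish, so this one channel reproduces the information radius of every subfamily of the populations.

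## 5. A Lower Bound

The factors $n^2$, $\varepsilon^{-2}$ and $\log(1/\delta)$ are needed simultaneously. This is so for arbitrary channels $V$, whether or not they are made from outputs of $W$.

**Theorem 5.1.** *Let $n\ge8$, $0<\varepsilon\le1/160$ and $0<\delta\le n^{-5}$. There is a $\delta$-bounded channel $W$ with $n$ inputs such that every channel $V$ satisfying the inequalities of Theorem 4.1(a), or those of Theorem 4.2, has at least*

$$c\,n^2\min(n,\varepsilon^{-2})\log(1/\delta)$$

*outputs.*

*Proof.* We may assume that $V$ is finite. Put $\theta=4\varepsilon\le1/40$. In either case we can arrange that

$$(1-\theta)A_W(u)\le A_V(u)\le A_W(u)\quad\text{whenever }\max_i u_i=1\text{ and }A_W(u)\le1.\tag{6}$$

In the first case this follows from Lemma 1.4. In the second, take $w_i$ proportional to $u_i^\alpha$ and let $\alpha\to\infty$. Then $K_\alpha\to\log(1+A(u))$, so $|A_V(u)-A_W(u)|\le2\varepsilon A_W(u)$ for the vectors in question. Replacing $V$ by $V^{2\varepsilon}$ gives (6), at the cost of one output.

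*The channel.* Let $r=\lfloor n/4\rfloor$. The inputs are four copies $\mathscr J,\mathscr A,\mathscr B,\mathscr D$ of $\mathbb Z/r\mathbb Z$; any remaining inputs duplicate one of these. Let $S$ be the largest integer with $\frac12r^{-4}64^{-S}\ge\delta$, so that $S\ge c\log(1/\delta)$. Put $h_t=r^{-4}32^{-t}$.

There is one output for each choice of $t\in\{1,\dots,S\}$, $a\in\mathscr A$, $b\in\mathscr B$ and a two-element set $\{d,d'\}\subset\mathscr D$. Its probability is

- $h_t$ under each of the inputs $a,b,d,d'$;
- $2^{-t-1}h_t$ under the input $j=a+b$ of $\mathscr J$;
- $h_t$ under the other inputs of $\mathscr J$;
- $0$ under the other inputs of $\mathscr A\cup\mathscr B\cup\mathscr D$.

One further output takes the remaining probability, which is at least $\frac12$ under every input. This channel $W$ is $\delta$-bounded.

Let $j\in\mathscr J$, $1\le s\le S+1$ and $X\subset\mathscr I=\mathscr A\cup\mathscr B\cup\mathscr D$. Take $u_j=1$, $u_i=2^{-s}$ on $X$, and $u_i=0$ elsewhere. Let $T_0=\{a,b,d,d'\}$, where $(a,b)$ is uniform subject to $a+b=j$ and $\{d,d'\}$ is uniform and independent of it. Then

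$$A_W(u)=g_s\Pr(T_0\text{ meets }X),\qquad g_s=r\binom r2\sum_{t=s}^Sh_t\,(2^{-s}-2^{-t-1}).$$

Here $g_s\le1$, and $g_{s+1}\le g_s/64$ for $s\le S$.

Write $v_i(y)$ for the probabilities of $V$, and $v_*=\max_{i\in\mathscr I}v_i$. Let $Z_{js}$ be the set of outputs of $V$ with the following two properties:

- for some $a,b$ with $a+b=j$, both $v_a$ and $v_b$ exceed $v_i$ for every other $i\in\mathscr A\cup\mathscr B$;
- $2^{-s-2}v_*\le v_j<2^{-s}v_*$.

The first property determines $j$, and the second then allows at most two values of $s$. It is therefore enough to prove, for each $j$ and each $s\le S$, that

$$|Z_{js}|\ge c\min(r^2,\ r\theta^{-2}).\tag{7}$$

Fix $j$ and $s$. For $\tau>0$ put

$$T=T(y,\tau)=\{i\in\mathscr I:\ 2^{-s}v_i(y)-v_j(y)>\tau\}.$$

Let $\sigma$ be $1/g_s$ times the product of counting measure in $y$ and Lebesgue measure in $\tau$, restricted to $T\ne\emptyset$. Then (6) says that

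$$(1-\theta)\Pr(T_0\text{ meets }X)\le\sigma(T\text{ meets }X)\le\Pr(T_0\text{ meets }X)\qquad(X\subset\mathscr I).\tag{8}$$

In particular, the total mass of $\sigma$ lies in $[1-\theta,1]$.

*Most of $\sigma$ comes from $Z_{js}$.* The $r$ pairs $\{a,b\}$ with $a+b=j$ partition $\mathscr A\cup\mathscr B$. By (8) for $\{a\}$, $\{b\}$ and $\{a,b\}$, the mass on which $T$ contains exactly one member of a given pair is at most $2\theta/r$. The number of pairs met by $T$ has integral at most $1$, and is positive on a set of mass at least $1-\theta$. It therefore differs from $1$ on a set of mass at most $2\theta$.

Outside a set of mass $4\theta$, then, $T\cap(\mathscr A\cup\mathscr B)$ is exactly one of the pairs, and $y$ has the first property.

An output which carries mass but lacks the second property has $v_j<2^{-s-2}v_*$. For such an output,

$$2^{-s}v_*-v_j\le4\,(2^{-s-1}v_*-v_j).$$

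By (6), with $s+1$ in place of $s$ and $X=\mathscr I$, these outputs have total mass at most $4g_{s+1}/g_s\le1/16$.

*The graph on $\mathscr D$.* Let $k=|T\cap\mathscr D|$. Summing (8) over the singletons of $\mathscr D$ gives $\int k\,d\sigma\le2$. Averaging it over all subsets of $\mathscr D$ gives $\int(1-2^{-k})\,d\sigma\ge\frac34(1-\theta)$. For every integer $k\ge0$,

$$1-2^{-k}\le\tfrac38+\tfrac3{16}k-\tfrac1{16}\mathbf 1\{k\ne2\}.$$

It follows that $\sigma(k\ne2)\le12\theta$. For distinct $d,d'\in\mathscr D$ put

$$\Delta_{dd'}=\sigma\big(T\cap\mathscr D=\{d,d'\}\big)-\binom r2^{-1},\qquad\|\Delta_d\|=\Big(\sum_{d'\ne d}\Delta_{dd'}^2\Big)^{1/2}.$$

By (8), the sum of $\Delta$ over the edges meeting any $X\subset\mathscr D$ has modulus at most $13\theta$. If $x$ is a sign vector and $X=\{x=1\}$, then

$$x_dx_{d'}=3-2\cdot\mathbf 1\{\{d,d'\}\text{ meets }X\}-2\cdot\mathbf 1\{\{d,d'\}\text{ meets }\mathscr D\setminus X\}.$$

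Hence the sum of $\Delta_{dd'}x_dx_{d'}$ over all edges has modulus at most $91\theta$. Reverse the signs on a set $Q\subset\mathscr D$, subtract, and then choose the signs on $Q$ to maximise the difference. This gives

$$\sum_{d\in Q}\Big|\sum_{d'\notin Q}\Delta_{dd'}x_{d'}\Big|\le91\theta .$$

Averaging over uniform $Q$ and $x$ and using Khintchine's inequality, we obtain

$$\sum_d\|\Delta_d\|\le C\theta.\tag{9}$$

*Counting edges.* Let $G$ be the set of edges which occur as $T(y,\tau)\cap\mathscr D$ with $y\in Z_{js}$. For fixed $y$ the sets $T(y,\tau)$ are nested, so $|G|\le|Z_{js}|$. The mass on which $T\cap\mathscr D\in G$ is at least

$$1-\theta-4\theta-\tfrac1{16}-12\theta\ge\tfrac12 .$$

If $|G|\ge\frac14\binom r2$, then (7) holds. Otherwise the sum of $\Delta$ over $G$ is at least $\frac14$. Let $m_d$ be the sum of the positive parts of $\Delta$ over the edges of $G$ at $d$. Then

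$$\sum_dm_d\ge\tfrac12,\qquad m_d\le\frac2r,\qquad m_d\le\sqrt{\deg_G(d)}\;\|\Delta_d\| .$$

At most $r/8$ vertices have degree greater than $16|G|/r$, and they contribute at most $\frac14$ to $\sum m_d$. Applying (9) to the other vertices gives $\frac14\le4C\theta\sqrt{|G|/r}$. This proves (7). ⌟

Thus, for fixed $\varepsilon\le1/160$ and for $\delta\le n^{-5}$, the worst-case number of outputs needed in Theorems 4.1(a) and 4.2 is of exact order $n^2\log(1/\delta)$.

The closest earlier methods come from sparsification. Jambulapati, Lee, Liu and Sidford [4] show that a sum of norms on $\mathbb R^n$ can be approximated with nearly linearly many terms, and Reis and Rothvoss [11] obtain $O(n\varepsilon^{-2}\log(1/\varepsilon))$ terms for sums of absolute values of linear forms. The theorem of [4] applies to $\sum_y\max_i|u_i|p_i(y)$. It controls $\max_i u_i+A_W(u)$ in relative error, and that error compounds with the block length. Theorem 4.1(a) needs relative control of $A_W(u)$ itself, which may be arbitrarily small, and Theorem 5.1 shows that this costs a further factor $n$. Quadratic size also occurs for directed hypergraphs [8]. The last step in the proof of Theorem 5.1 is a version of the known $r/\varepsilon^2$ lower bound for cut sparsifiers [2].

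We have not determined whether the factor $\log(1/\varepsilon)$ can be removed, and we make no claim about the time needed to find $V$. Codes with feedback or with private randomness at the encoder are not covered.

## References

1. Anderson, T. W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. **6**, 170–176 (1955).
2. Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., Zhang, Q.: On sketching quadratic forms. Proc. ITCS (2016).
3. Gallager, R. G.: A simple derivation of the coding theorem and some applications. IEEE Trans. Inform. Theory **11**, 3–18 (1965).
4. Jambulapati, A., Lee, J. R., Liu, Y. P., Sidford, A.: Sparsifying sums of norms. Proc. FOCS (2023).
5. Kartowsky, A., Tal, I.: Greedy-merge degrading has optimal power-law. arXiv:1703.04923 (2017).
6. Körner, J., Marton, K.: Comparison of two noisy channels. Topics in Information Theory, 411–423. Amsterdam: North-Holland 1977.
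7. Milman, V. D., Pajor, A.: Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. **152**, 314–335 (2000).
8. Oko, K., Sakaue, S., Tanigawa, S.: Nearly tight spectral sparsification of directed hypergraphs. Proc. ICALP (2023).
9. Ordentlich, O., Tal, I.: An upgrading algorithm with optimal power law. arXiv:2004.00869 (2020).
10. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973).
11. Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026).
12. Rothvoss, T.: Constructive discrepancy minimization for convex sets. Proc. FOCS (2014); theorem numbering as in arXiv:1404.0339.
13. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. **48**, 139–145 (2014).
14. Shannon, C. E.: A note on a partial ordering for communication channels. Inform. and Control **1**, 390–397 (1958).
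15. Sibson, R.: Information radius. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 149–160 (1969).
16. Tal, I.: On the construction of polar codes for channels with moderate input alphabet sizes. IEEE Trans. Inform. Theory **63**, 1501–1509 (2017).
17. Tal, I., Vardy, A.: How to construct polar codes. IEEE Trans. Inform. Theory **59**, 6562–6582 (2013).
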